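# Anytime Recall for Opaque Top-*k* Queries: Minimax Bounds up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ queries increasingly rank data by an opaque function that is too costly to run on all $n$ elements. Users judge the answer by its recall. An algorithm cannot observe its own recall, because it does not know the $k$th largest score, so prior analysis of this setting targets a surrogate objective. We show that recall can be optimized directly.

We model an index as a finite family of *plans*, which are subsets of the data fixed before the query. Let $d$ be the logarithm of the number of plans, and let $\lambda=kT/n$ be the expected number of top-$k$ elements in $T$ uniform samples. For every scoring function, with high probability and at all times $T$ simultaneously, our algorithm matches the recall of the best plan of size at most $T$ up to an additive loss of
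$$\tilde O\big(\sqrt{d/\lambda}+\lambda^{-1/3}\big).$$
For tree indexes, both terms are necessary up to logarithmic factors when $2k\le T\le 2^{-20}n$ and $d\le\lambda$, even if $T$ is known. The cube-root term is the cost of locating the $k$th score, and it is absent for opaque filters. On $L$ equal-sized clusters, our algorithm stays within $\tilde O((L/k)^{1/3})$ of the optimal adaptive sampler that knows every cluster's scores.

## 1 Introduction

Database queries now routinely call machine learning models through user defined functions (UDFs). The engine cannot inspect such a function, and the calls dominate the running time. A practical remedy is to index the data by cheap features and learn, during the query, which parts of the index deserve UDF calls. He et al. [15] developed this approach for filters, and Chang and Nargesian [10] brought it to top-$k$ queries.

### 1.1 Recall of Opaque Top-*k* Queries

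An opaque top-$k$ query asks for the $k$ elements that a black-box function scores highest.

```sql
SELECT * FROM compounds
ORDER BY AffinityUDF(structure) LIMIT 100000;
```

The engine scores elements one at a time, and the user may stop it at any moment. Ideally, the fraction of the true answer found so far is close to the best that the index allows, whenever that moment comes.

**Example 1.1.** Chemist Dana screens a large compound library with a new affinity model. She has a hierarchical clustering of the library and shortlists from several older models. One shortlist might be the best use of an hour, and a few subtrees the best use of a day. She knows neither which choice is best nor how long she will wait. She wants a single execution that is nearly as good as the best choice at every stopping time.

Three obstacles stand in Dana's way. First, a score does not reveal whether its element is in the top $k$, since that depends on the unscored data. Second, the best choice for a short budget need not be contained in the best choice for a long one, and calls cannot be taken back. Third, every call spent on learning is charged to the same budget.

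Chang and Nargesian avoid the first obstacle by maximizing the sum of the $k$ largest scores seen (STK), and they study precision and recall empirically. For i.i.d. samples from a flat set of clusters with a finite score domain, their main theorem states an expected STK of roughly $(1-1/e)\,\mathrm{OPT}-\tilde O(T^{2/3})$. This does not bound recall. It also becomes uninformative for large $T$, because STK never exceeds $k$ times the largest score. We ask how close an algorithm can come to the optimal recall curve itself.

### 1.2 Solution Sketch

We charge a fictitious *price* for each UDF call and lower it over time. At each price, the algorithm tries to have scored exactly those parts of the data whose density of top-$k$ elements exceeds the price. It sorts the elements by density lazily, through a ladder of overlapping intervals. At each rung, the plans bet against the sorting decisions, and we randomize so that no plan can win much. A slowly growing uniform sample estimates the $k$th score.

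Our contributions follow. Throughout, $\lambda=kT/n$, and $\tilde O$ hides powers of $\log(n/\delta)$, where $\delta$ is the failure probability.

1. For any family of $e^d$ plans, one execution has recall loss $\tilde O(\sqrt{d/\lambda}+\lambda^{-1/3})$ at all times (Theorem 4.4, Corollary 4.5). There is no multiplicative loss in recall or in time. The dataset is finite, and the scores are arbitrary and only compared.
2. On any tree index, the loss against all unions of $s$ subtrees is $\tilde O(\sqrt{s/\lambda}+\lambda^{-1/3})$ for a given $s$. The total overhead is $O(n\log n)$ operations.
3. On $L$ equal-sized clusters, the loss against the optimal adaptive sampler with known score histograms is $\tilde O((L/k)^{1/3})$ at all times (Corollary 4.6).
4. We prove lower bounds that match both terms up to logarithmic factors, for $2k\le T\le2^{-20}n$ and $1\le s\le\lambda$ (Theorems 5.2 and 5.3). They hold for a known budget, so in this range an unknown stopping time costs at most logarithmic factors. They also show that top-$k$ queries are strictly harder than filters.

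§2 defines the problem and §3 gives the algorithm. §4 proves the upper bounds and §5 the lower bounds. §6 covers related work, and §7 and §8 close the paper.

## 2 Problem Definition

We define the objective, then the benchmark. Table 1 lists the main notation.

| Notation | Definition |
|---|---|
| $D$, $n$ | Dataset and its size, $n\ge2$. |
| $K$, $y$ | True top-$k$ set and its indicator function. |
| $T$, $\lambda$ | Number of UDF calls so far, and $kT/n$. |
| $H$, $Q$ | A plan and a mixed plan. |
| $\pi$, $\ell(H)$ | Prior over plans, and $\ln(1/\pi(H))$. |
| $\delta$, $\Lambda$ | Failure probability, and $\ln(25n^2/\delta)$. |
| $p$, $\kappa$ | Exploration parameters. |
| $z$, $\theta$ | Clock, and the price $z^p$. |
| $\Delta(\theta)$ | Rank accuracy $(kn\theta\Lambda)^{1/3}$ at price $\theta$. |

*Table 1: Notation.*

### 2.1 Recall Objective

An unknown function $f:D\to\mathbb R$ is fixed before execution. Ties are broken by identifier, so each element has a distinct rank, with rank 1 the highest. Let $K$ be the set of elements of rank at most $k$. We call its members *hits*.

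An algorithm knows $D$ and $k$, and evaluates $f$ on one new element per step. If $E_T$ is the set evaluated in the first $T$ steps, then
$$\mathrm{Recall}(T)=|E_T\cap K|/k.$$
The $k$ best elements of $E_T$ include every hit in $E_T$. Hence this is the recall of the running solution, which equals the Precision@K reported in [10].

### 2.2 Plans and Indexes

A *plan* is a subset $H\subseteq D$, and an index supplies a family $\mathcal H$ of plans with $\emptyset\in\mathcal H$. Examples are the unions of clusters, the unions of at most $s$ subtrees, and the prefixes of the rankings given by a collection of proxy models. Plans may overlap arbitrarily.

A *mixed plan with budget $T$* is a distribution $Q$ over $\mathcal H$ with $\mathbb E_Q|H|\le T$. Its recall is $\mathrm{rec}(Q)=\mathbb E_Q|H\cap K|/k$. Its *lift* is $\mathrm{rec}(Q)/(T/n)$, the factor by which it beats uniform sampling. The lift is at most $n/T$.

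**Definition 2.1 (Anytime Recall Problem).** Let $\mathrm{OPT}(T)$ be the largest recall of a mixed plan with budget $T$, chosen with full knowledge of $f$ and $T$. The goal is to make the *loss* $\mathrm{OPT}(T)-\mathrm{Recall}(T)$ small for all $T$ in one execution.

Our algorithm receives the index as a probability distribution $\pi$ with support $\mathcal H$ and $\pi(\emptyset)\ge1/4$. This prior only weights the plans and assumes nothing about $f$. We write $\ell(H)=\ln(1/\pi(H))$ and $\ell(Q)=\mathbb E_Q\,\ell(H)$.

For a tree or a flat clustering, list $D$ so that every subtree or cluster is contiguous. The *interval prior* generates the indicator of $H$ along this list by a Markov chain that starts at 0 and flips with probability $1/n$ at each element. A union $H$ of at most $s$ contiguous blocks needs at most $2s$ flips, and $(1-1/n)^n\ge1/4$. Therefore
$$\ell(H)\le 2s\ln n+\ln4. \tag{1}$$

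## 3 Descending-Price Algorithm

The algorithm has parameters $p\in[1,2]$ and $\kappa\in[1/n,1]$. The amount of exploration is set by $\kappa$, and its decay over time by $p$. A first reading may take $p=2$.

### 3.1 Algorithm Description

**Price.** A clock $z$ descends from 1 toward 0, and the price is $\theta=z^p$. The *profit* of a set $A\subseteq D$ is
$$V_\theta(A)=|A\cap K|-\theta|A|.$$
We will keep the profit of the evaluated set close to that of every plan, at the current price.

**Ladder.** Let $u_j=2^{-\lfloor j/2\rfloor}/4$, and let $m$ be the smallest $j\ge0$ with $u_j\le\kappa$. For $0\le j\le m$, the *nodes* of level $j$ are the intervals $v=[\mathrm{lo}_v,\mathrm{hi}_v]\subseteq[0,1]$ whose endpoints are multiples of $u_j$ and whose length is $4u_j$ for even $j$ and $3u_j$ for odd $j$. The root is $[0,1]$.

A node of level $j<m$ has an *upper child* $[a_v,\mathrm{hi}_v]$ and a *lower child* $[\mathrm{lo}_v,b_v]$, where
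$$a_v=\mathrm{lo}_v+u_j,\qquad b_v=\mathrm{hi}_v-u_j.$$
Both are nodes of level $j+1$, and a node may have two parents. Since $a_v\ge u_j$ and $b_v-a_v\in\{u_j,2u_j\}$,
$$b_v-a_v\ge u_j,\qquad b_v\le3a_v,\qquad \mathrm{hi}_v\le4a_v,\qquad \mathrm{hi}_v\le2b_v. \tag{2}$$
The ladder does not depend on the index.

**Pools.** Let $\gamma=\big(\sum_{j\le m}1/u_j\big)^{-1}$ and $r_j=\gamma/u_j$. Each element independently joins pool $P_j$ with probability $r_j$. An element of $P_j$ moves down the ladder and is evaluated at level $j$. Thus finer decisions receive more samples. Summing the geometric series gives
$$\kappa/6\le\gamma\le u_m\le\kappa,\qquad m+1\le2\log_2n, \tag{3}$$
and there are at most $1/\gamma\le6n$ nodes.

**Calibration.** Each element also draws an independent uniform $U(x)\in(0,1]$. Let $\Delta(\theta)=(kn\theta\Lambda)^{1/3}$ and
$$q(\theta)=\begin{cases}\min\{1,\;k\Lambda/\Delta(\theta)^2\}&\text{if }\Delta(\theta)\le k,\\0&\text{otherwise.}\end{cases}$$
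The calibration sample $C(\theta)=\{x:U(x)\le q(\theta)\}$ grows as the price falls. The *provisional label* $\hat y_\theta(x)$ is 1 if $q(\theta)>0$ and at most $q(\theta)k$ members of $C(\theta)$ rank at least as high as $x$. Otherwise it is 0. It can be computed once $x$ and $C(\theta)$ have been evaluated. For a node $v$, write $\theta_v=\mathrm{hi}_v^{\,p}$ and $\hat y_v=\hat y_{\theta_v}$.

**Splitting.** Each node $v$ has a queue $X_v$ of elements, which it divides between its children. Every plan $H$ fields two bettors. Bettor $(H,+)$ wagers that the elements sent up from outside $H$ are poor. Bettor $(H,-)$ wagers that the elements sent down from inside $H$ are rich.

**Procedure 3.1 (Split of a node $v$ at level $j<m$).** Set
$$\alpha_v=a_v^p,\qquad\beta_v=b_v^p,\qquad\mu=\sqrt{\alpha_v\beta_v},\qquad\eta=\frac14\cdot\frac{\sqrt{\beta_v}-\sqrt{\alpha_v}}{\sqrt{\beta_v}+\sqrt{\alpha_v}}.$$
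Initialize weights $W_H^+=W_H^-=\pi(H)/2$. For each $x\in X_v$, in the fixed order of $D$:

1. Let $w^+=\sum_{H\not\ni x}W_H^+$ and $w^-=\sum_{H\ni x}W_H^-$. Using a fresh coin, mark $x$ *up* with probability $w^-/(w^++w^-)$, and *down* otherwise.
2. If $x\notin P_j$, add it to the queue of the upper child if it is up, and of the lower child if it is down.
3. If $x\in P_j$ is up, multiply $W_H^+$ by $1+\eta(\mu-\hat y_v(x))$ for all $H\not\ni x$.
4. If $x\in P_j$ is down, multiply $W_H^-$ by $1+\eta(\hat y_v(x)-\mu)$ for all $H\ni x$.

We write $X_v^+$ and $X_v^-$ for the elements marked up and down.

> **Algorithm 1: Descending-Price Scan**
>
> **Data:** $D$, $k$, prior $\pi$, parameters $p,\kappa,\delta$.
>
> **Result:** whenever stopped, the $k$ best elements evaluated so far.
>
> Draw the pools and the values $U(x)$. Put all of $D$ in the root's queue. Then, for each node $v$ in decreasing order of $\mathrm{hi}_v$, breaking ties by increasing level $j$:
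>
> 1. Set $z\gets\mathrm{hi}_v$ and $\theta\gets z^p$.
> 2. Evaluate $C(\theta)$ as a batch.
> 3. Evaluate $X_v\cap P_j$ as a batch. Node $v$ is now *open*.
> 4. If $j<m$, split $v$ by Procedure 3.1.
>
> A batch skips elements that are already scored and evaluates the rest in uniformly random order.

Parents precede their children, so each queue is complete when its turn comes. If the algorithm is not stopped, it evaluates every element.

### 3.2 Implementation Details

Under the interval prior, the weights need not be stored individually. For each sign, keep two numbers: the total weight of the plans that contain the current element, and the total weight of those that do not. Past updates involve only earlier list positions. By the Markov property, moving to the next queue element multiplies this pair by a power of the $2\times2$ transition matrix, and these powers can be tabulated. An update rescales one of the two numbers.

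Each element visits at most $m+1$ nodes, and each queue is a merge of at most two sorted lists. We sort the values $U(x)$ once and keep $C(\theta)$ in an order-statistic tree. Each element needs at most one provisional label. The total overhead is therefore $O(n\log n)$, counting comparisons, random draws and real arithmetic (including powers) at unit cost.

## 4 Analysis

Our main result (Theorem 4.4) bounds the loss at all times. We first show that no plan can expose a large error in any one split (§4.1). We then show that only $O(\log n)$ splits matter for each pool at a given price, which bounds the lost profit (§4.2). Finally, we convert profit into recall (§4.3). Queues and marks always refer to the complete, unstopped execution.

**Preliminaries.** Let $X$ have mean $M$ and be either a sum of independent $[0,1]$-valued variables or hypergeometric. For $t>0$, the standard Chernoff bounds state that
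$$\Pr[X\le M-t]\le e^{-\frac{t^2}{2M}},\qquad\Pr[X\ge M+t]\le e^{-\frac{t^2}{2(M+t)}},\qquad\Pr[X\ge2M+t]\le e^{-t}. \tag{4}$$
The hypergeometric case follows from Hoeffding's comparison of sampling with and without replacement [17].

### 4.1 Split and Calibration Analysis

Intuitively, the total weight is a martingale, so no bettor wins much on the pool that the node observes. Pools are random, so the same holds on the later pools, which the node never observes. Let $\Lambda_H=\ell(H)+\Lambda+1$.

**Lemma 4.1.** *Fix a node $v$ of level $j$ and a pool $i>j$. With probability at least $1-e^{-\Lambda}$, for every plan $H$, both*
$$\sum_{x\in(P_i\cap X_v^+)\setminus H}\big(\alpha_v-\hat y_v(x)\big)\qquad\text{and}\qquad\sum_{x\in P_i\cap X_v^-\cap H}\big(\hat y_v(x)-\beta_v\big)$$
*are at most $64\,r_i\,b_v\,\Lambda_H/\gamma$.*

*Proof.* By (2), $\sqrt{\beta_v/\alpha_v}\le3$. By concavity of $t\mapsto t^{p/2}$ and (2), $\sqrt{\beta_v}-\sqrt{\alpha_v}\ge\sqrt{\beta_v}\,u_j/(2b_v)$. Hence
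$$\frac{u_j}{16b_v}\le\eta\le\frac18. \tag{5}$$

Condition on the values $U(x)$, the pools $P_0,\dots,P_{j-1}$, and all marks at levels less than $j$. This fixes $X_v$ and $\hat y=\hat y_v$. The elements of $X_v$ still have independent pools, and pool $i'\ge j$ has probability $r_{i'}/\bar r$, where $\bar r=r_j+\dots+r_m$. We reveal the elements in order, first the mark and then the pool. Given the past, these two are independent.

If $x\in P_j$, the expected change in the total weight over the mark of $x$ is
$$\frac{w^-}{w^++w^-}\,w^+\eta\big(\mu-\hat y(x)\big)+\frac{w^+}{w^++w^-}\,w^-\eta\big(\hat y(x)-\mu\big)=0.$$
Other elements leave the weights unchanged. So the final total weight has expectation 1.

Fix a bettor, with initial weight $W_0=\pi(H)/2$ and final weight $W$. For $(H,+)$, let $A=X_v^+\setminus H$ and $g=\mu-\hat y$. For $(H,-)$, let $A=X_v^-\cap H$ and $g=\hat y-\mu$. In both cases $W=W_0\prod_{x\in A\cap P_j}(1+\eta g(x))$. Put $t=r_j/r_i\le1$ and
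$$S=\sum_{x\in A\cap P_i}\Big(g(x)-4\eta\big(\mu+\hat y(x)\big)\Big),\qquad Z=e^{t\eta S}\,\frac{W_0}{W}.$$

We claim that $\mathbb E Z\le1$. The variable $Z$ is a product with one factor per element, equal to 1 outside $A$. Suppose the mark of $x$ places it in $A$, and let $\nu=\eta g(x)$. Then $|\nu|\le1/8$ and $\nu^2\le\eta^2(\mu+\hat y(x))$. The conditional mean of the factor of $x$ is thus at most
$$1+\frac{r_i}{\bar r}\Big(e^{t(\nu-4\nu^2)}-1\Big)+\frac{r_j}{\bar r}\Big(\frac1{1+\nu}-1\Big)\;\le\;1+\frac{r_j}{\bar r}\Big(e^{\nu-4\nu^2}-\frac{1+2\nu}{1+\nu}\Big)\;\le\;1.$$
The first step uses $e^{t\xi}-1\le t(e^\xi-1)$, which holds by convexity. The second uses $\ln(1+2\nu)\ge2\nu-4\nu^2$ and $\ln(1+\nu)\le\nu$. This proves the claim.

Summing over all bettors,
$$\mathbb E\sum W_0\,e^{t\eta S/2}=\mathbb E\sum\sqrt{W\cdot W_0Z}\le\tfrac12\,\mathbb E\sum(W+W_0Z)\le1.$$
By Markov's inequality, with probability at least $1-e^{-\Lambda}$ every bettor has $W_0e^{t\eta S/2}\le e^\Lambda$. By (5) and $r_ju_j=\gamma$, this gives
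$$S\le\frac{2\Lambda_H}{t\eta}\le\frac{32\,r_ib_v\Lambda_H}{\gamma}.$$

Finally, $(1+4\eta)/(1-4\eta)=\sqrt{\beta_v/\alpha_v}$. So the summand of $S$ equals $(1+4\eta)(\alpha_v-\hat y)$ for $(H,+)$, and $(1-4\eta)(\hat y-\beta_v)$ for $(H,-)$. Both prefactors are at least $1/2$. ∎

Next, provisional labels err only near rank $k$.

**Lemma 4.2.** *Fix $\theta\in(0,1]$ and let $\Delta=\Delta(\theta)$. With probability at least $1-3e^{-\Lambda}$, we have $\theta|C(\theta)|\le2\Delta+\Lambda$, and every $x$ with $\hat y_\theta(x)\ne y(x)$ satisfies $|\mathrm{rank}(x)-k|\le3\Delta$.*

*Proof.* Let $q=q(\theta)$. Since $\theta qn\le\Delta$, the first claim follows from (4). If $\Delta>k$, only hits are mislabeled, and their ranks are within $k$ of $k$. If $q=1$, all labels are correct.

Otherwise $\Delta\le k$ and $q\Delta^2=k\Lambda$. Let $N(t)$ count the members of $C(\theta)$ of rank at most $t$. It is binomial with mean $qt$ and is nondecreasing in $t$. By (4),
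$$\Pr\big[N(\lceil k+3\Delta\rceil)\le qk\big]\le e^{-\frac{9q\Delta^2}{2(k+3\Delta)}}\le e^{-\Lambda},\qquad\Pr\big[N(\lfloor k-3\Delta\rfloor)>qk\big]\le e^{-\frac{9q\Delta^2}{2k}}\le e^{-\Lambda}.$$
We omit either event if its rank lies outside $[1,n]$. When neither occurs, monotonicity of $N$ gives the second claim. ∎

**The clean event.** We call an execution *clean* if all of the following hold.

- (C1) The conclusion of Lemma 4.1 holds for every node and every later pool.
- (C2) The conclusion of Lemma 4.2 holds at every price $\theta_v$.
- (C3) $\sum_iu_i|P_i|\le2(m+1)\gamma n+\Lambda$.
- (C4) For every $T$, if step $T$ completes a fraction $\phi$ of its batch, then the number of hits found so far in that batch is at least $\phi$ times the batch's total, minus $\sqrt{2k\Lambda}$.

The sum in (C3) has $n$ independent terms in $[0,1]$, each with mean $(m+1)\gamma$. For (C4), the contents of the batches do not depend on their internal orders. Given the contents, the count for a fixed $T$ is hypergeometric with mean at most $k$. So (4) applies to both. By (3) and a union bound, the execution fails to be clean with probability at most $(12n^2+18n+1+n)e^{-\Lambda}\le\delta$.

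### 4.2 Profit Analysis

A *checkpoint* is the moment just before or just after a batch. At a checkpoint with clock $z$, every open node has $\mathrm{hi}_v\ge z$, and every other node has $\mathrm{hi}_v\le z$.

**Lemma 4.3.** *In a clean execution, let $E$ be the evaluated set at a checkpoint with price $\theta$. For every plan $H$,*
$$V_\theta(H)-V_\theta(E)\le O\!\left(\log n\,\Big(\kappa n\,\theta^{1-1/p}+\frac{(\ell(H)+\Lambda)\,\theta^{1/p}}{\kappa}\Big)+\Delta(\theta)\right).$$

*Proof.* Let $F$ be the union of the sets $X_v\cap P_j$ over open nodes $v$, where $j$ is the level of $v$. Then $F\subseteq E\subseteq F\cup C(\theta)$, so
$$V_\theta(H)-V_\theta(E)\le\theta|C(\theta)|+\sum_{i=0}^m(I_i+J_i), \tag{6}$$
where
$$I_i=\sum_{x\in(P_i\cap F)\setminus H}(\theta-y(x)),\qquad J_i=\sum_{x\in(P_i\cap H)\setminus F}(y(x)-\theta).$$
Fix $i$. Each $x\in P_i$ follows a path from the root to a node of level $i$, and $x\in F$ exactly when that node is open. Along a path, $\mathrm{lo}$ increases only on up moves and $\mathrm{hi}$ decreases only on down moves. The nodes of level $i$ have a common length of at most $4u_i$ and are opened from right to left.

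*Bounding $I_i$.* If no node of level $i$ is open, then $I_i=0$. Otherwise, let $c$ be the smallest left endpoint of an open one, so that $c\ge z-4u_i$. If $c=0$, then $z\le4u_i$ and $I_i\le\theta|P_i|\le4z^{p-1}u_i|P_i|$.

Suppose $c>0$. An element of $P_i$ lies in $F$ exactly when its left endpoint reaches $c$. Hence $P_i\cap F$ is the disjoint union of the sets $P_i\cap X_v^+$ over the nodes $v$ of levels less than $i$ with $\mathrm{lo}_v<c\le a_v$. There is at most one such node per level.

For such a node, let $\omega_v=\min\{1,\theta/\alpha_v\}$. Checking the cases $\alpha_v\ge\theta$ and $\alpha_v<\theta$ gives $\theta-y\le\omega_v(\alpha_v-y)+(\theta-\alpha_v)^+$. Therefore
$$\theta-y\le\omega_v(\alpha_v-\hat y_v)+(\theta-\alpha_v)^++\omega_v|y-\hat y_v|.$$
Since $a_v\ge z-4u_i$, convexity gives $(\theta-\alpha_v)^+\le8z^{p-1}u_i$. Since $p\ge1$, we have $\omega_va_v\le z$, so $\omega_vb_v\le3z$ by (2). We call $\omega_v|y(x)-\hat y_v(x)|$ the *charge* of $x$. By (C1), in all cases,
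$$I_i\le192\,m\,r_i\,z\Lambda_H/\gamma+8z^{p-1}u_i|P_i|+(\text{charges in }P_i\cap F). \tag{7}$$

*Bounding $J_i$.* If all nodes of level $i$ are open, then $J_i=0$. Otherwise, let $c'\le z$ be the largest right endpoint of one that is not open. If $c'=1$, then $\theta=1$ and $J_i\le0$.

Suppose $c'<1$. Then $P_i\setminus F$ is the disjoint union of the sets $P_i\cap X_v^-$ over the nodes $v$ of levels less than $i$ with $b_v\le c'<\mathrm{hi}_v$. Again there is at most one per level. Each has $b_v\le z$, so
$$y-\theta\le(\hat y_v-\beta_v)+|y-\hat y_v|.$$
Here the charge of $x$ is $|y(x)-\hat y_v(x)|$. By (C1),
$$J_i\le64\,m\,r_i\,z\Lambda_H/\gamma+(\text{charges in }P_i\setminus F). \tag{8}$$

*Bounding the charges.* Each element is charged by at most one node $v$, and its charge is at most $\min\{1,16\,\theta/\theta_v\}$. In (7) this follows from $\mathrm{hi}_v\le4a_v$, and in (8) from $\mathrm{hi}_v\le2b_v\le2z$.

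Suppose $x$ has a nonzero charge and $t=|\mathrm{rank}(x)-k|\ge1$. By (C2), $t\le3\Delta(\theta_v)$, so
$$\theta/\theta_v=\Delta(\theta)^3/\Delta(\theta_v)^3\le27\Delta(\theta)^3/t^3.$$
One element has $t=0$, and at most two share any other value of $t$. The total charge is thus at most
$$1+2\int_0^\infty\min\{1,\,432\,\Delta(\theta)^3/t^3\}\,dt\le1+23\,\Delta(\theta).$$

*Summing up.* Substitute (7) and (8) into (6), and use $\sum_ir_i=1$, (C2), (C3) and $z\le1$:
$$V_\theta(H)-V_\theta(E)\le256\,m\,z\Lambda_H/\gamma+16(m+1)\gamma n\,z^{p-1}+25\,\Delta(\theta)+9\Lambda+1.$$
Every clock value satisfies $z\ge u_m\ge\gamma$, so $9\Lambda+1=O(z\Lambda/\gamma)$. The lemma follows from (3) and $z=\theta^{1/p}$. ∎

### 4.3 Regret Analysis

The price at time $T$ is random. If it is low, the error in Lemma 4.3 is small. If it is high, comparison with the empty plan shows that the algorithm has been finding hits quickly.

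**Theorem 4.4.** *Fix a prior $\pi$ with $\pi(\emptyset)\ge1/4$, and fix $p\in[1,2]$, $\kappa\in[1/n,1]$ and $\delta\in(0,1)$. For every scoring function, Algorithm 1 satisfies the following with probability at least $1-\delta$. For all $1\le T\le n$, all mixed plans $Q$ with budget $T$, and all $G\ge1$ that upper bound the lift of $Q$,*
$$\mathrm{Recall}(T)\ge\mathrm{rec}(Q)-O\!\left(\log n\,\Big(\varepsilon+\frac{(\ell(Q)+\Lambda)\,G}{\varepsilon k}\Big)+\Big(\frac{\Lambda G}{k}\Big)^{1/3}\right),$$
*where $\varepsilon=\kappa\,(n/k)^{1/p}\,G^{1-1/p}$. The implied constant is absolute.*

*Proof.* Assume that the execution is clean. For a sufficiently large absolute constant $c_1$, define for all $\theta>0$
$$R(\theta)=c_1\log n\,\Big(\kappa n\,\theta^{1-1/p}+\frac{(\ell(Q)+\Lambda)\,\theta^{1/p}}\kappa\Big)+c_1\Delta(\theta)+\sqrt{2k\Lambda}.$$
Every exponent of $\theta$ lies in $[0,1]$. So $R(\theta)$ is nondecreasing and $R(\theta)/\theta$ is nonincreasing.

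Let $\theta$ be the price during step $T$. Lemma 4.3 applies, with this price, at both ends of the current batch. By (C4), $V_\theta(E_T)$ is at least a convex combination of the profits at the two ends, minus $\sqrt{2k\Lambda}$.

Write $h=|E_T\cap K|$ and $h^*=k\cdot\mathrm{rec}(Q)$, so that $V_\theta(E_T)=h-\theta T$. Averaging the lemma over $H\sim Q$ and using $\mathbb E_Q|H|\le T$ gives the first inequality below. Taking $H=\emptyset$, for which $\ell(\emptyset)\le\Lambda$, gives the second:
$$h\ge h^*-R(\theta),\qquad h\ge\theta T-R(\theta). \tag{9}$$

Let $\rho=Gk/n$. By the definition of lift, $\rho T\ge h^*$. We claim that $h\ge h^*-R(\rho)$.

If $\theta\le\rho$, this follows from the first part of (9). If $\theta>\rho$, the second part gives
$$h\ge\frac\theta\rho\big(\rho T-R(\rho)\big).$$
When the bracket is nonnegative, $h\ge\rho T-R(\rho)\ge h^*-R(\rho)$. When it is negative, $h^*-R(\rho)<0\le h$. This proves the claim.

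Finally, $\kappa n\rho^{1-1/p}=\varepsilon k$, $\rho^{1/p}/\kappa=G/\varepsilon$, and $\Delta(\rho)=k(\Lambda G/k)^{1/3}$. If $\Lambda\le k$, then $\sqrt{k\Lambda}\le\Delta(\rho)$, and dividing by $k$ proves the theorem. If $\Lambda>k$, the stated loss exceeds 1 and there is nothing to prove. ∎

### 4.4 Consequences for Specific Indexes

**Corollary 4.5.** *For every scoring function, each configuration below satisfies its bound with probability at least $1-\delta$, simultaneously for all $T$.*

*(a) For any family $\mathcal H$, let $\pi$ put half its mass on $\emptyset$ and spread the rest uniformly. Take $d=\ln|\mathcal H|+\Lambda$, $p=2$ and $\kappa=\min\{1,\sqrt{d/n}\}$. The loss is*
$$O\big(\log n\,\sqrt{d/\lambda}+(\Lambda/\lambda)^{1/3}\big).$$

*(b) For the unions of at most $s\ge1$ subtrees of any tree index, take the interval prior, $d=s\Lambda$, and $p,\kappa$ as in (a). The same bound holds.*

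*(c) For any tree index, take the interval prior, $p=3/2$ and $\kappa=(k/n^2)^{1/3}$. For all $s\ge1$ at once, the loss against the unions of at most $s$ subtrees is $\tilde O(\lambda^{-1/3}+s\lambda^{-2/3})$.*

*Proof.* Apply Theorem 4.4 with $G=n/T$, so that $G/k=1/\lambda$. In (a) and (b), the bound is trivial if $d>n$. Otherwise $\varepsilon=\sqrt{d/\lambda}$ and $\ell(Q)+\Lambda=O(d)$, using (1) for (b). In (c), $\varepsilon=\lambda^{-1/3}$ and $\ell(Q)+\Lambda=O(s\Lambda)$. ∎

For a flat clustering, we can also compete with the kind of benchmark used in [10]. An *informed sampler* knows $T$ and the scores and ranks that occur in each cluster. At each step it adaptively picks a cluster and receives a uniformly random unevaluated element from it.

**Corollary 4.6.** *Let $D$ consist of $L$ equal-sized clusters. Take the interval prior, $p=1$ and $\kappa=\min\{1,\sqrt{kL\Lambda}/n\}$. With probability at least $1-\delta$, for all $T$, $\mathrm{Recall}(T)$ is at least the expected recall of the best informed sampler at time $T$, minus*
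$$O\big(\log n\,\sqrt{L\Lambda/k}+(L\Lambda/k)^{1/3}\big).$$
*In particular, the shortfall is $\tilde O((L/k)^{1/3})$.*

*Proof.* We may assume $L\Lambda\le k$, since otherwise both bounds are trivial. Then $\varepsilon=\sqrt{L\Lambda/k}$. Let $\mathrm{OPT}$ refer to the unions of clusters.

A nonempty union has at least $n/L$ elements and at most $k$ hits. So every mixture $Q$ of unions with budget $T$ has lift at most $G=\min\{L,n/T\}$. It uses at most $TL/n$ clusters on average, so (1) gives $(\ell(Q)+\Lambda)G=O(L\Lambda)$. Theorem 4.4 now yields the stated bound against $\mathrm{OPT}(T)$.

It remains to bound an informed sampler. Let $N=n/L$, and let cluster $l$ contain $k_l$ hits. Shuffle it in advance, and let $S_t$ be the number of hits among its first $t$ elements, minus $tk_l/N$. Then $S_t/(N-t)$ is a martingale for $t<N$, and $\mathbb ES_t^2\le k_l$. Doob's $L^2$ inequality gives $\mathbb E\max_{t\le N/2}|S_t|\le4\sqrt{k_l}$. Reversing the shuffle gives the same bound for $t>N/2$.

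If the sampler takes $t_l$ elements from cluster $l$, its expected number of hits is therefore at most
$$\mathbb E\sum_lt_lk_l/N+8\sum_l\sqrt{k_l}\;\le\;k\cdot\mathrm{OPT}(T)+8\sqrt{kL}.$$
Here, for each outcome of $(t_l)$, we compare with the mixed plan that includes cluster $l$ with probability $t_l/N$. After division by $k$, the extra term is within the stated bound. ∎

## 5 Lower Bounds

We now show that each term of Corollary 4.5 is needed. Throughout this section,
$$2k\le T\le2^{-20}n,\qquad\lambda=kT/n\ge1. \tag{10}$$
The algorithm may be randomized, may know $T$, and may use the numerical scores. We draw the scores at random, and averaging then gives a fixed scoring function with at least the same expected loss. The following lemma lets us work with a more convenient target than $K$.

**Lemma 5.1.** *Let $Y$ be a random set whose members outscore all other elements, with $\mathbb E|Y|=k$ and $\mathrm{Var}\,|Y|\le k$. Replacing $K$ by $Y$ changes the expectation of $\mathbb E_Q|H\cap K|-|E_T\cap K|$ by at most $\sqrt k$, even if $Q$ depends on the scores.*

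*Proof.* Both sets are prefixes of the ranking, so their symmetric difference has size $\big||Y|-k\big|$. This has mean at most $\sqrt k$. Each element of the symmetric difference changes the quantity by at most 1. ∎

### 5.1 The Cost of the Unknown Threshold

Intuitively, the better of two plans can depend on the number of high scores in a third region. That region is known to be poor, but it has to be sampled anyway.

**Theorem 5.2.** *Assume (10). Let $\mathcal H$ contain two disjoint plans $A$ and $B$ of size $T$. For every algorithm, some scoring function has expected loss at least $\lambda^{-1/3}/96$ at time $T$.*

*Proof.* Let $\Gamma=k\lambda^{-1/3}/12\le k/12$ and $C=D\setminus(A\cup B)$. Note that $|C|\ge2n/3$ and $|C|\ge4T$. We define two worlds. In both, the scores are independent and equal 0 except as follows.

| Region | Probability of score 2 | Probability of score 1 |
|---|---|---|
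| $A$ | $(k/4+\Gamma)/T$ | $0$ |
| $B$ | $k/(4T)$ | $2\Gamma/T$ |
| $C$ in world 0 | $p_0=(k/2-\Gamma)/\lvert C\rvert$ | $0$ |
| $C$ in world 1 | $p_1=(k/2-3\Gamma)/\lvert C\rvert$ | $0$ |

In world 0, let $Y$ be the elements of score 2. In world 1, let $Y$ be the elements of score at least 1. In both worlds, $|Y|$ is a sum of independent indicators with mean $k$, so Lemma 5.1 applies.

Let $N_A$ and $N_C$ count the evaluations in $A$ and $C$. Let $R_0$ be the algorithm's expected shortfall in members of $Y$ against plan $A$ in world 0. Let $R_1$ be the same against plan $B$ in world 1. Given the past, each evaluation lands in $Y$ with the probability assigned to its region. Since $p_1\le p_0\le k/(8T)$,
$$R_0\ge\frac\Gamma T\,\mathbb E_0[T-N_A]+\frac k{8T}\,\mathbb E_0N_C,\qquad R_1\ge\frac\Gamma T\,\mathbb E_1N_A.$$

Suppose $R_0\le\Gamma/4$. Then $\mathbb E_0N_A\ge3T/4$ and $\mathbb E_0N_C\le2\Gamma T/k$. The worlds differ only on $C$, and $k/(4|C|)\le p_1\le1/2$. By the chain rule, the relative entropy between the two laws of the transcript is at most
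$$\mathbb E_0N_C\cdot\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le\frac{2\Gamma T}k\cdot\frac{48\,\Gamma^2}{kn}=96\,\lambda\Big(\frac\Gamma k\Big)^3=\frac1{18}.$$
By Pinsker's inequality, their total variation distance is at most $1/6$. Hence $\mathbb E_1N_A\ge3T/4-T/6\ge T/2$, and $R_1\ge\Gamma/2$.

Thus $\max\{R_0,R_1\}\ge\Gamma/4$. By (10), $\Gamma=k^{2/3}(n/T)^{1/3}/12\ge8\sqrt k$. Lemma 5.1 leaves a shortfall of at least $\Gamma/8$ hits, and we divide by $k$. ∎

Taking $A$ and $B$ to be two clusters and $T=n/L$ gives $\lambda=k/L$. So the time-uniform bound of Corollary 4.6 is optimal up to logarithmic factors whenever $2^{20}\le L\le k\le n/(2L)$.

### 5.2 The Cost of a Rich Index

Here we hide small dense subtrees that cost more to find than they return.

**Theorem 5.3.** *Assume (10). Let $n$, $T$ and $s$ be powers of two with $1\le s\le\lambda$. Let $\mathcal H$ be the unions of at most $s+1$ subtrees of the complete binary tree on $D$. For every algorithm, some scoring function has expected loss at least $2^{-10}\sqrt{s/\lambda}$ at time $T$.*

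*Proof.* Let $w$ be the largest power of two with $w\le2^{-7}\sqrt{nT/(ks)}$, and let $h=2kw/T$. Then
$$h>2^{-7}\frac k{\sqrt{s\lambda}}\ge2^{-7}\frac nT\ge1,\qquad w\ge h,\qquad sw\le2^{-7}T\sqrt{s/\lambda}\le\frac T4.$$
In particular $sh\le k/2$, so $\theta=(k-sh)/T$ lies in $[k/(2T),\,k/T]$.

Let $A$ be a subtree with $T$ leaves in the left half of the tree. Divide the right half into $s$ equal subtrees, called *groups*. In each group, independently choose a uniformly random subtree with $w$ leaves, called its *block*. Given the blocks, the scores are independent and binary. An element scores 1 with probability $\theta$ in $A$, with probability $2k/T$ in a block, and never elsewhere. Let $Y$ be the elements of score 1. Then $\mathbb E|Y|=\theta T+sh=k$, and Lemma 5.1 applies.

Consider the mixed plan that takes all blocks and adds $A$ with probability $1-sw/T$. It has budget $T$. Its expected number of members of $Y$ is $\theta T+sh-\theta sw\ge\theta T+sh/2$.

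Define the algorithm's profit in a region as the number of members of $Y$ it finds there, minus $\theta$ times its evaluations there. Outside the groups, the expected profit is at most 0.

Fix a group, and let $N$ be its number of members of $Y$. Then $\mathbb EN^2\le h^2+h\le2h^2$. Let $\mathcal F$ be the event that one of the first $16w$ evaluations in this group returns 1.

To bound $\Pr[\mathcal F]$, fix the algorithm's coins and all scores outside the group. Until it sees a 1 in the group, the algorithm behaves as if the group were all zero. So $\mathcal F$ requires a 1 in a fixed set of at most $16w$ elements. Each of these scores 1 with probability $2sh/n$, so
$$\Pr[\mathcal F]\le\frac{32\,wsh}n=\frac{64\,ksw^2}{nT}\le2^{-8}.$$

On $\mathcal F$, the group's profit is at most $N$. Off $\mathcal F$, a positive profit requires more than $16w$ evaluations, which cost at least $16w\theta\ge4h$. By Cauchy–Schwarz and $(N-4h)^+\le N^2/(16h)$, the group's expected profit is at most
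$$\mathbb E[N\mathbf 1_{\mathcal F}]+\mathbb E(N-4h)^+\le\frac{\sqrt2\,h}{16}+\frac h8\le\frac h4.$$

Hence the algorithm finds at most $\theta T+sh/4$ members of $Y$ in expectation. Its shortfall is at least
$$\frac{sh}4\ge2^{-9}k\sqrt{s/\lambda}=2^{-9}\sqrt{ksn/T}\ge2\sqrt k.$$
Lemma 5.1 removes at most half of this, and we divide by $k$. ∎

The family of Theorem 5.3 contains two disjoint subtrees of size $T$, so Theorem 5.2 applies to it as well. Combine these with Corollary 4.5(b) at $\delta=1/n$. Under the hypotheses of Theorem 5.3, the minimax expected loss is
$$\tilde\Theta\big(\sqrt{s/\lambda}+\lambda^{-1/3}\big),$$
whether or not $T$ is known.

## 6 Related Work

**Opaque queries.** The query model and the anytime goal are due to Chang and Nargesian [10], who build on the filter index of He et al. [15]. Their theorem concerns STK and ours concerns recall, so neither implies the other. Other methods use proxy scores for selection [19], confidence intervals from a weak oracle [20], or listwise LLM rankers [22]. We know of no earlier bound on additive anytime recall against an arbitrary family of plans.

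**Active search.** Finding many valuable items in a pool has been studied with Bayesian models [13], kernel assumptions [23], and assumptions on the support of the positives [18]. In these works, a query reveals its own contribution to the objective. Theorem 5.2 quantifies the cost of losing that property.

**Apple tasting and budgeted bandits.** With observable labels and one fixed price, maximizing profit is a form of apple tasting [16]. Devale, Phillips and Ramaswami [11] obtain agnostic regret $\tilde\Theta(\sqrt{n\cdot\mathrm{VC}})$ when the learner chooses the order of the pool. That is the closest counterpart of our square-root term. It bounds the final number of mistakes, whereas we control every prefix of the evaluation order. Pricing a budget is standard in bandits with knapsacks [2, 4], where the budget is known. Our pool sizes follow the idea of sampling in inverse proportion to a gap [1].

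**Omniprediction and sleeping experts.** That one predictor can match a hypothesis class at all decision thresholds is the idea of omniprediction [14]. Garg et al. [12] and Okoroafor, Kleinberg and Kim [21] obtain square-root regret when every label is revealed. In our setting, labels must be bought from the budget being optimized, and the ladder is what preserves the square-root rate. Procedure 3.1 adapts the weight-balancing argument for sleeping experts [6, 7], with the multiplicative update of [9]. Overlapping children are borrowed from redundant digit systems [3].

**Partial monitoring.** A $2/3$ exponent typically arises when the only informative action is costly [5, 8]. Theorem 5.2 follows that two-world template. The observation specific to top-$k$ queries is that the rank cutoff creates such an action, even though every call returns an exact score.

## 7 Discussion

### 7.1 Filters versus top-*k*

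Suppose that each call reveals whether its element is in $K$, as for an opaque filter. Then we can drop calibration and set $\hat y=y$. All terms involving $\Delta$ leave the proofs, and the loss in Corollary 4.5(a) becomes $O(\log n\sqrt{d/\lambda}+\sqrt{\Lambda/k})=\tilde O(\sqrt{d/\lambda})$. With two disjoint plans of size $T$ in the range (10), a filter therefore has loss $\tilde O(\lambda^{-1/2})$, while a top-$k$ query has loss $\Omega(\lambda^{-1/3})$.

### 7.2 Forced exploration

The algorithm of [10] explores at rate $t^{-1/3}$, for order $T^{2/3}$ exploratory calls in total. Our results give a separate reason for that exponent. Distinguishing the two worlds of Theorem 5.2 takes order $kn/\Gamma^2=\Theta(T\lambda^{-1/3})$ calls in a region already known to be poor. For fixed $n$ and $k$, this also grows as $T^{2/3}$.

### 7.3 Limitations

The bounds are informative only when $k$ is large compared with a plan's lift times its description length. We have not optimized constants or logarithms, and we report no experiments. The near-linear overhead is specific to the interval prior, and a general prior requires computing the sums in Procedure 3.1. When $s$ is not given, Corollary 4.5(c) matches the lower bound for $s\le\lambda^{1/3}$. We leave open whether one algorithm can match it for all larger $s$ at once.

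## 8 Conclusion

Although recall is not observable during an opaque top-$k$ query, it can be optimized directly. One comparison-based execution tracks the best plan of any given index at every stopping time, with loss $\tilde O(\sqrt{d/\lambda}+\lambda^{-1/3})$ (Theorem 4.4, Corollary 4.5). For tree indexes in the range of §5, both terms are necessary up to logarithmic factors. The first pays for searching the index, and the second for locating the $k$th score.
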